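# Deconvolution of rare effects: a sharp threshold and exact minimax risk under normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study deconvolution of a distribution on the half-line that has an atom at zero and remaining mass at most $n^{-\beta}$, where $1/2<\beta<1$. The errors are standard normal, and the nonzero effects have an arbitrary distribution, with no upper bound on their size. We find the threshold $\sqrt{2r_*(\beta)\log n}$ that separates the effect sizes whose distribution can be estimated from those whose distribution cannot. The curve $r_*$ is determined by a planar obstacle problem. It lies strictly above the Ingster–Donoho–Jin detection boundary and strictly below the Meinshausen–Rice line $2\beta-1$, and its slope at $\beta=1/2$ is $4/\pi$. Strictly below the threshold, any two effect distributions become indistinguishable once a vanishing fraction of larger effects is added to each. Strictly above it, we obtain the exact asymptotic minimax integrated error of the distribution function, on windows of length proportional to $\sqrt{\log n}$. A sieve estimator that does not use $\beta$ attains this risk within a factor of two. The same threshold governs estimation of a Hölder density, and estimation of the proportion of nonzero effects when their minimum size is given.

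**AMS 2000 subject classifications:** Primary 62G05, 62C20; secondary 62G07, 31A05.

**Keywords and phrases:** Measurement error, minimax risk, mixture distribution, obstacle problem, sieve method, sparsity.

## Contents

1. Introduction
2. Description of the rare effect regime
3. Model and methodology
4. Location of the threshold
5. Optimality of the proposed estimator

Appendix: Technical details

References

## 1. Introduction

In mutation accumulation experiments, most recorded changes in fitness are pure measurement error. Lee et al. (2013) therefore modelled the mutation effect as a mixture of an atom at zero and a distribution on the positive half-line. For their virus data the estimated mass of the atom was 0.92. They proved that their sieve estimators are consistent for a fixed target, and their simulations show that density estimates deteriorate as the atom grows. Much of the biological interest lies in nearly neutral mutations (Burch et al., 2007), which are both rare and small. This paper asks how small rare effects can be before their distribution is lost in the noise.

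Two bodies of work bear on the question. The first is deconvolution theory. Under normal errors the optimal rates are logarithmic, both for densities (Carroll and Hall, 1988; Fan, 1991) and in Wasserstein distance (Dedecker and Michel, 2013). An atom was added by van Es et al. (2008) and Lee et al. (2010), and optimal rates were found by Gugushvili et al. (2011). The density results of the last paper keep the mass of the atom bounded away from one. The case where it tends to one is mentioned there but not treated.

The second concerns sparse normal mixtures, in which a fraction $n^{-\beta}$ of the effects have size $\sqrt{2r\log n}$, with $1/2<\beta<1$. Ingster (1997) and Donoho and Jin (2004) found the curve $\rho(\beta)$ above which such effects can be detected. The method of Meinshausen and Rice (2006) estimates their proportion consistently when $r>2\beta-1$. Cai et al. (2007) showed that $r>\rho(\beta)$ is enough when all nonzero effects are equal. For unequal effects, Carpentier and Verzelen (2019) give separation rates up to constants for testing their number, and Brennan et al. (2020) give conservative estimates of the number above a given level. These results do not locate a sharp threshold for unequal effects.

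We consider effects that are both rare and of arbitrary distribution. For standard normal errors and $1/2<\beta<1$, we show that there is a third curve,

$$\rho(\beta)<r_*(\beta)<2\beta-1,$$

with the following properties.

1. If $r<r_*(\beta)$, no estimator recovers the distribution of the effects below $\sqrt{2r\log n}$ uniformly over the model. The proportion of nonzero effects cannot be estimated even if none of them is smaller than this level.
2. If $r>r_*(\beta)$, the distribution of the effects near $\sqrt{2r\log n}$ can be deconvolved at the classical logarithmic rate. We find the exact constant for the integrated error of the distribution function.

Thus detection and estimation, which have the same threshold for equal effects, have different thresholds for heterogeneous effects. The critical case $r=r_*(\beta)$ and the range $\beta\le1/2$ are not treated.

Three ideas are used.

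- *Sparse fitting.* We select the sparsest distribution on the lattice of Lee et al. (2013) that agrees with the data. Minimizing a functional over a confidence band goes back to Donoho (1988), and related devices appear in Cai et al. (2007) and Brennan et al. (2020).
- *Analytic continuation.* The values of a normal mixture at complex points are local Fourier coefficients of the mixing distribution (Bargmann, 1961). The maximum principle then bounds the estimation error. Polyanskiy and Wu (2019) use complex analysis in a similar spirit for other mixture problems.
- *Construction of entire functions.* To show that the bound is sharp we use the $\bar\partial$ estimate of Hörmander (1990). Its combination with an obstacle problem is familiar from the theory of weighted Bergman kernels (Berman, 2009; Ameur et al., 2010).

The same model is used in large-scale testing and in empirical Bayes estimation of sparse normal means. There our results describe the part of the non-null prior that can be learned.

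Section 2 describes the asymptotic regime. Section 3 introduces the model, the estimator and the obstacle problem. Section 4 locates the threshold, and Section 5 states the statistical results. All proofs are in the Appendix.

## 2. Description of the rare effect regime

Throughout, $\beta\in(1/2,1)$ is fixed, and

$$\varepsilon_n=n^{-\beta},\qquad L=\log n,\qquad \lambda=\sqrt{2L},\qquad \kappa=\beta-\tfrac12,\qquad u_0=\sqrt{2\beta-1}.$$

We write effect sizes as $\lambda u$, so that $r=u^2$. The detection boundary is

$$\rho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

Consider the number of observations above $t=\lambda x\ge0$. The nonzero effects contribute up to $n\varepsilon_n$ to its mean, and its variance is at most of order $n\max(e^{-t^2/2},\varepsilon_n)$. The signal-to-noise ratio is

$$\frac{n\varepsilon_n}{\{n\max(e^{-t^2/2},\varepsilon_n)\}^{1/2}}=n^{p(x)},\qquad p(x)=\tfrac12\{\min(x^2,\beta)-u_0^2\}. \tag{2.1}$$

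This count is informative when $x>u_0$, which gives the line $2\beta-1$. The problem is to determine how far the information in that region extends to smaller effects.

## 3. Model and methodology

### 3.1. Model

We observe independent copies $Y_1,\dots,Y_n$ of

$$Y=X+Z,$$

where $X$ has distribution $\mu$, and $Z$ is independent of $X$ with the standard normal density $\phi$. Let $P_\mu$ be the distribution of $Y$, and put

$$\varepsilon(\mu)=1-\mu(\{0\}),\qquad S_\mu(t)=\mu\big((t,\infty)\setminus\{0\}\big).$$

The parameter space $\mathcal P_n$ consists of all distributions on $[0,\infty)$ with $\varepsilon(\mu)\le\varepsilon_n$.

We write $|\sigma|$ for the total variation norm of a measure $\sigma$. For a nonnegative measure $\nu$ on $(0,\infty)$ with $|\nu|\le2$, and $n\ge4$, let

$$\mu[\nu]=(1-\varepsilon_n|\nu|)\,\delta_0+\varepsilon_n\nu .$$

### 3.2. A sparse sieve estimator

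Our sieve consists of the distributions with finitely many atoms, all of rational mass, on the set $\{0\}\cup\{(j-1/2)/n:j\ge1\}$. Let $\mathbb P_n$ be the empirical distribution of the data. A member $\mu'$ of the sieve is *feasible* if

$$\big|P_{\mu'}(I)^{1/2}-\mathbb P_n(I)^{1/2}\big|\le L/\sqrt n\quad\text{for every half-line } I. \tag{3.1}$$

The *sparse sieve estimator* $\hat\mu$ is a feasible distribution for which $\varepsilon(\hat\mu)$ is within $1/n$ of its infimum over the feasible set. For measurability, take the first such distribution in a fixed enumeration of the sieve. Put $\hat\mu=\delta_0$ if there is none.

Condition (3.1) confines each $P_{\mu'}(I)$ to an interval, so the objective and the constraints are linear in the masses. The estimator does not depend on $\beta$.

### 3.3. The visible region

Write $\eta=x+iy$ for a point of the complex plane. Here $x$ will represent effect size and $y$ frequency, both in units of $\lambda$. Let $\mathcal V$ be the set of functions $V:\mathbb C\to[0,\infty]$ such that

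$$y^2-V\ \text{is subharmonic},\qquad V(x)\ge p(x)\ \text{for all real } x .$$

For continuous $V$, the first condition says that $\Delta V\le2$ in the sense of distributions. Define

$$W(\eta)=\inf_{V\in\mathcal V}V(\eta). \tag{3.2}$$

We call $\{W>0\}$ the *visible region*. Its height and its starting point on the positive axis are

$$H(x)=\sup\{y\ge0:W(x+iy)>0\},\qquad u_*=\inf\{x>0:W(x)>0\},$$

where the supremum of the empty set is zero. Finally, put $r_*(\beta)=u_*^2$.

Lemma 1 shows that $H$ is continuous and nondecreasing on $(0,\infty)$, zero below $u_*$ and positive above it. Near the effect size $\lambda x$, the data reveal the frequencies up to $\lambda H(x)$. Lemmas 2 and 3 make this precise.

## 4. Location of the threshold

We do not have a closed form for $u_*$. However, two related obstacle problems can be solved explicitly, and they give bounds that determine its behaviour at both ends of the range.

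**Theorem 1.** *For $1/2<\beta<1$,*

$$\max\Big\{\sqrt{\tfrac2\pi}\,u_0,\ u_0-\frac{\sqrt{2(1-\beta)}}{\pi}\Big\}\ \le\ u_*\ \le\ \min_{u_0\le a\le\sqrt\beta}\Big\{a-\frac{\sqrt{2(a^2-u_0^2)}}{\pi}\Big\}. \tag{4.1}$$

*In particular, $\rho(\beta)<r_*(\beta)<2\beta-1$. Moreover,*

$$r_*(\beta)\sim\frac4\pi\Big(\beta-\frac12\Big)\quad\text{as }\beta\downarrow\tfrac12,\qquad 1-r_*(\beta)\sim\frac{2\sqrt2}{\pi}\sqrt{1-\beta}\quad\text{as }\beta\uparrow1 .$$

TABLE 1. The three curves. The bounds on $r_*$ come from (4.1) and are rounded outwards.

| $\beta$ | $\rho(\beta)$ | $r_*(\beta)$ | $2\beta-1$ |
|---|---|---|---|
| 0.60 | 0.100 | 0.127 to 0.160 | 0.20 |
| 0.75 | 0.250 | 0.318 to 0.399 | 0.50 |
| 0.90 | 0.468 | 0.565 to 0.651 | 0.80 |
| 0.99 | 0.810 | 0.892 to 0.903 | 0.98 |

## 5. Optimality of the proposed estimator

All results in this section concern the model of Section 3.1, with $1/2<\beta<1$ fixed and $n\to\infty$. Infima are over all estimators. We begin with effects below the threshold.

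**Theorem 2.** *Let $0<u<u_*$. There is $c>0$ with the following property. Let $\nu_n$ and $\nu_n'$ be any nonnegative measures on $(0,\lambda u]$ of mass at most 1. Then there are nonnegative measures $\tau_n$ and $\tau_n'$ on $(\lambda u,\infty)$, of mass at most $n^{-c}$ for large $n$, such that*

$$\big|P_{\mu[\nu_n+\tau_n]}^{\otimes n}-P_{\mu[\nu_n'+\tau_n']}^{\otimes n}\big|\to0 .$$

The choice $\nu_n'=0$ is allowed. A whole population of effects can therefore be hidden by a polynomially smaller population of larger ones, even when it would be detectable on its own.

Above the threshold we have an exact risk.

**Theorem 3.** *Let $u_*<a<b<\infty$. Then*

$$\inf_{\hat S}\sup_{\mu\in\mathcal P_n}\ \frac1{\varepsilon_n}\,E_\mu\int_{\lambda a}^{\lambda b}|\hat S(t)-S_\mu(t)|\,dt=\frac{\pi+o(1)}{2H(a)\sqrt{2\log n}} .$$

*The maximum risk of $S_{\hat\mu}$ is at most $2+o(1)$ times this quantity.*

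The exact constant is approached by smoothing $S_{\hat\mu}$ with a kernel whose bandwidth depends on $\beta$ and $a$. The upper bounds do not use the sign of the effects. Hence Theorem 3 is unchanged if both signs are allowed and the lattice is extended to the whole line.

Lee et al. (2013) had two targets, the proportion of nonzero effects and their density. For the first, let $\mathcal P_n(u)$ consist of the $\mu\in\mathcal P_n$ with no mass in $(0,\lambda u)$. For the second, fix $\alpha,M>0$. Let $\mathcal F$ consist of the nonnegative functions $f$ on $(0,\infty)$ with $\int f\le1$ whose Hölder norm of order $\alpha$, including the supremum norm, is at most $M$. We interpret $f(0)$ as the right limit.

**Theorem 4.**

*(a) If $u>u_*$, then for some $c>0$,*

$$\sup_{\mu\in\mathcal P_n(u)}\varepsilon_n^{-1}E_\mu|\varepsilon(\hat\mu)-\varepsilon(\mu)|=O(n^{-c}).$$

*If $0<u<u_*$, then*

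$$\inf_{\hat\varepsilon}\sup_{\mu\in\mathcal P_n(u)}\varepsilon_n^{-1}E_\mu|\hat\varepsilon-\varepsilon(\mu)|\to\tfrac12 .$$

*(b) The risk*

$$\inf_{\hat f}\sup_{f\in\mathcal F}E_{\mu[f\,dt]}\,|\hat f-f(\lambda u)|$$

*is of exact order $(\log n)^{-\alpha/2}$ if $u>u_*$. It is bounded away from zero if $0\le u<u_*$.*

The limit $1/2$ in part (a) is the risk of the constant guess $\varepsilon_n/2$. Below the threshold, the data asymptotically give no improvement in worst-case risk.

## Appendix: Technical details

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Put $w(t)=e^{-t^2/2}$.

We use standard facts about subharmonic functions (Ransford, 1995), including the following *gluing rule*. Let $V_1$ be continuous with $\Delta V_1\le2$ on $\mathbb C$. Let $V_2$ be continuous on the closure of an open set $O$, with $\Delta V_2\le2$ in $O$ and $V_2\ge V_1$ on $\partial O$. Then the function equal to $\min(V_1,V_2)$ in $O$ and to $V_1$ elsewhere also has Laplacian at most 2.

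### A.1. The obstacle problem

**Lemma 1.** *The function $W$ is bounded and uniformly continuous, and belongs to $\mathcal V$. It is even in $x$ and in $y$, nondecreasing in $|x|$ and nonincreasing in $|y|$. Consequently $\{W>0\}=\{|y|<H(x)\}$. The function $H$ is nondecreasing and continuous on $(0,\infty)$.*

*Proof.* With $d^2=(1-\beta)/2$, the function $(d-|y|)_+^2$ belongs to $\mathcal V$, so $W$ is bounded. The symmetries of $W$ are inherited from $\mathcal V$.

*Continuity.* The function $p$ is 1-Lipschitz, and $p\le1/4$. For real $x_1$, the function

$$-p(x_1)+3\,\mathrm{Re}\,\{-i(\eta-x_1)\}^{1/2}$$

is harmonic in the upper half-disc of radius 1 about $x_1$, and is at least $-p(x_1)+2|\eta-x_1|^{1/2}$. For each $V\in\mathcal V$ it dominates $y^2-V$ on the boundary of the half-disc, and hence inside. Together with the reflected argument, this gives

$$V(x+iy)\ge p(x)-3|y|^{1/2}\qquad(|y|\le1).$$

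It follows that $V(\cdot+\zeta)+4|\zeta|^{1/2}\in\mathcal V$ whenever $|\zeta|\le1$. Therefore $|W(\eta+\zeta)-W(\eta)|\le4|\zeta|^{1/2}$. Now $y^2-W$ is a continuous supremum of subharmonic functions, so it is subharmonic, and $W\in\mathcal V$.

*Monotonicity.* Fix $s>0$. On $\{y>s\}$, replace $W$ by the minimum of $W$ and its reflection in the line $y=s$. By the gluing rule the result belongs to $\mathcal V$, so by minimality it equals $W$. This proves monotonicity in $y$. For monotonicity in $x$, do the same on $\{x<s\}$ with the reflection in $x=s$. The constraint on the real axis is preserved, because $p(2s-x)\ge p(x)$ for $x<s$.

*Continuity of $H$.* First, $\Delta W=2$ on $\{W>0\}\setminus\mathbb R$. Indeed, on a small disc in this set, the solution of $\Delta V=2$ with boundary values $W$ is positive and at most $W$. By gluing and minimality it equals $W$.

Since $\{W>0\}$ is open, the nondecreasing function $H$ is left-continuous. Suppose that it jumps at $x_1>0$, and let $J=(H(x_1),H(x_1+))$. Then $W=0$ on $[0,x_1]\times J$ and $W>0$ on $(x_1,\infty)\times J$. In the latter half-strip, $W-(x-x_1)^2$ is harmonic. It vanishes on $\{x_1\}\times J$, so it extends harmonically across this segment by reflection.

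Its $x$-derivative on the segment is nonnegative because $W\ge0$. The derivative cannot be positive anywhere, because $\Delta W$ has no positive singular part. The Cauchy data therefore vanish, and $W=(x-x_1)^2$ in the whole half-strip. This contradicts boundedness. ∎

### A.2. Proof of Theorem 1

*Step 1: a solution bounded by a hyperbola.* Let $a=(2/\pi)^{1/2}u_0$, and put

$$D=\{x>0,\ x^2-y^2>a^2\},\qquad \Gamma=[\sqrt2a,\infty).$$

On $D\setminus\Gamma$ define, with the principal square root,

$$F(\eta)=\eta-(2a^2-\eta^2)^{1/2},\qquad A(\eta)=y^2+\mathrm{Re}\int_a^\eta F .$$

Then $\Delta A=2$ and $A_x-iA_y=F-2iy$. On $\partial D$ we have $2a^2-\eta^2=\bar\eta^2$, so $F=2iy$. Hence $A$ and its gradient vanish there.

In $D$, the numbers $\eta^2$ and $2a^2-\eta^2$ have opposite imaginary parts, and the first has the larger real part. Since $2(\mathrm{Re}\sqrt\zeta)^2=|\zeta|+\mathrm{Re}\,\zeta$, we get $A_x=\mathrm{Re}\,F\ge0$. Thus $A\ge0$.

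The function $A$ is even in $y$ and continuous across $\Gamma$, where $A_y(x+i0)=-(x^2-2a^2)^{1/2}\le0$. Extend $A$ by zero to the rest of the right half-plane, and then evenly in $x$. The extension satisfies $\Delta A\le2$ on $\mathbb C$.

On the real axis, $A(x)-(x^2-u_0^2)/2$ is nonincreasing on $[0,\sqrt2a]$ and constant on $\Gamma$. The constant is zero, because

$$A(\sqrt2a)=a^2-\pi a^2/4=a^2-u_0^2/2 .$$

Hence $A\ge p$ on $\mathbb R$, and $A\in\mathcal V$. Since $A=0$ on $[0,a]$, we obtain $u_*\ge a$.

*Step 2: the limit $\beta\downarrow1/2$.* In this limit $a\to0$. The function $A-W$ is subharmonic in $D'=(D\setminus\Gamma)\cap\{|\eta|<\sqrt\beta\}$. It is nonpositive on $\partial D$ and on $\Gamma\cap[0,\sqrt\beta]$. It is at most an absolute constant on the circular part of $\partial D'$.

Since $|\arg\eta|<\pi/4$ in $D$, the number $\eta^4(4a^4-\eta^4)$ avoids $(-\infty,0]$ for $\eta\in D'$. So

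$$\mathrm{Re}\,\{\eta^4(4a^4-\eta^4)\}^{3/8}$$

is harmonic in $D'$, and it is at least $\cos(3\pi/8)\,|\eta^4(4a^4-\eta^4)|^{3/8}$. For small $a$, this is bounded away from zero on the circular part. By the maximum principle, a fixed multiple of this harmonic function dominates $A-W$.

It follows that $W\ge A-Ca^3$ on $[a,\sqrt2a]$, with $C$ absolute. On that interval $A(x)\ge(x-a)^2/2$. Therefore $u_*\le a+Ca^{3/2}$, and $r_*\sim a^2=(4/\pi)(\beta-1/2)$.

*Step 3: a solution for a step obstacle.* On the open first quadrant define

$$k(\zeta)=\frac2\pi\int_0^1\frac{\zeta^2}{\zeta^2+s^2}\,ds=\frac2\pi\,\zeta\,\mathrm{arccot}\,\zeta .$$

Then $\mathrm{Im}\,k>0$, and $k$ extends continuously to the boundary as a map into the Riemann sphere. Its boundary values are as follows.

- As $\zeta$ runs from $0$ to $\infty$ on the real axis, $k$ increases from $0$ to $2/\pi$.
- As $\zeta=is$ runs from $i\infty$ to $i$, $k$ increases from $2/\pi$ to $\infty$.
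- For $0<s<1$, $k(is)=(2/\pi)\,s\,\mathrm{artanh}\,s+is$.

The boundary map is one-to-one. By the argument principle, applied to $1/(k+i)$, $k$ maps the quadrant conformally onto

$$D^+=\{0<y<1,\ x>(2/\pi)\,y\,\mathrm{artanh}\,y\}.$$

Let $\zeta(\eta)$ be the inverse map, and put $B(\eta)=y^2+2\,\mathrm{Re}\int_0^\eta\zeta$ on $D^+$. Then $\Delta B=2$ and $B_x-iB_y=2\zeta-2iy$. So $B$ and its gradient vanish on the curved boundary. Since $B_x>0$, we have $B>0$ in $D^+$.

On $(0,2/\pi)$ we have $B_y=0$ and $B_x>0$. On $(2/\pi,\infty)$ we have $B_x=0$ and $B_y(x+i0)<0$. Near $2/\pi$ we have $\zeta=O(|\eta-2/\pi|^{-1/2})$, so $B$ is continuous there, with

$$B(2/\pi)=2\int_0^\infty\{2/\pi-k(\zeta)\}\,d\zeta=\frac4\pi\int_0^1\!\!\int_0^\infty\frac{s^2}{\zeta^2+s^2}\,d\zeta\,ds=1 .$$

The gradient of $B$ is bounded for large $x$, so $B$ is bounded.

Extend $B$ evenly in $y$, and then by zero. The extension has $\Delta B\le2$ everywhere, since isolated points are removable for continuous subharmonic functions. It has $\Delta B=2$ on $\{B>0\}\setminus[2/\pi,\infty)$. For $a,d>0$ define

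$$B_{a,d}(\eta)=d^2B\{(\eta-a)/d+2/\pi\}.$$

This function equals $d^2$ on $[a,\infty)$. On the real axis it is positive exactly for $x>a-2d/\pi$.

*Step 4: the remaining bounds.* Let $u_0<a\le\sqrt\beta$ and $d^2=p(a)$. Then $B_{a,d}-W$ is bounded and subharmonic on $\{B_{a,d}>0\}\setminus[a,\infty)$, and nonpositive on the boundary of this set. The set lies in a strip, so the Phragmén–Lindelöf principle gives $W\ge B_{a,d}$. Hence $u_*\le a-2d/\pi$. This is the upper bound in (4.1), the case $a=u_0$ following by continuity.

Next let $d^2=(1-\beta)/2$. If $u_0>2d/\pi$, then $B_{u_0,d}(|x|+iy)$ belongs to $\mathcal V$, so $u_*\ge u_0-2d/\pi$. Otherwise this bound is trivial. This completes the proof of (4.1).

Taking $a$ slightly above $u_0$ in (4.1) gives $u_*<u_0$. With $s=\sqrt{1-\beta}$, the second lower bound and the upper bound at $a=\sqrt\beta$ are both $1-\sqrt2s/\pi+O(s^2)$. This gives the limit as $\beta\uparrow1$.

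It remains to show that $r_*>\rho$.

- For $\beta\le3/4$, this follows from $r_*\ge4\kappa/\pi$.
- For $1/3\le s\le1/2$, the concave function $(2/\pi)(1-2s^2)-(1-s)^2$ is positive at both endpoints, and hence throughout.
- For $s\le1/3$, we have $u_0=\sqrt{1-2s^2}\ge1-s/2$ and $\sqrt2/\pi<1/2$, so $u_*>1-s$. ∎

### A.3. Recovery inside the visible region

**Lemma 2.** *Let $n\ge2$. Suppose that $\varepsilon(\mu),\varepsilon(\mu')\le2\varepsilon_n$, and that $|P_{\mu'}(I)^{1/2}-P_\mu(I)^{1/2}|\le2L/\sqrt n$ for all half-lines $I$. Put $Q(s)=(\mu'-\mu)((s,\infty))/\varepsilon_n$. Then, for all real $t$ and $\xi$,*

$$\Big|\int e^{i\xi s}\phi(t-s)Q(s)\,ds\Big|\le7L\,n^{-W((t+i\xi)/\lambda)} .$$

*Proof.* We have $|Q|\le2$. The function $g=\phi*Q$ is entire, and the left side above equals $e^{-\xi^2/2}|g(t+i\xi)|$. In particular, $|g(\lambda\eta)|\le2n^{y^2}$.

For real $t$, let $I=(t,\infty)$ if $t\ge0$, and $I=(-\infty,t]$ otherwise. Then $\varepsilon_n|g(t)|=|P_{\mu'}(I)-P_\mu(I)|$, and both probabilities are at most $e^{-t^2/2}+2\varepsilon_n$. By the hypothesis and (2.1),

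$$|g(t)|\le4\sqrt3\,L\,n^{-p(t/\lambda)}\le7L\,n^{-p(t/\lambda)} .$$

We may assume $g\not\equiv0$. The two bounds show that

$$V(\eta)=y^2-L^{-1}\log\{|g(\lambda\eta)|/(7L)\}$$

belongs to $\mathcal V$. Hence $V\ge W$, which is the assertion. ∎

We apply the lemma to $\hat\mu$. The relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5) bound the probability of each of the events

$$\sup_I\frac{P_\mu(I)-\mathbb P_n(I)}{P_\mu(I)^{1/2}}>s,\qquad \sup_I\frac{\mathbb P_n(I)-P_\mu(I)}{\mathbb P_n(I)^{1/2}}>s$$

by $4\,\mathbb S(2n)e^{-ns^2/4}$. Here $\mathbb S(2n)$ is the shatter coefficient, which is at most $4n$ for half-lines. So the event

$$\mathcal E=\Big\{\sup_I|P_\mu(I)^{1/2}-\mathbb P_n(I)^{1/2}|\le L/(2\sqrt n)\Big\}$$

fails with probability at most $32ne^{-L^2/16}$. The losses of all our estimators are bounded by powers of $n$, so we may ignore the complement of $\mathcal E$.

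Given $\mu\in\mathcal P_n$, rounding and truncation produce $\mu'$ in the sieve with $\varepsilon(\mu')\le\varepsilon(\mu)$ and $\sup_I|P_{\mu'}(I)-P_\mu(I)|\le1/n$. On $\mathcal E$, this $\mu'$ is feasible when $L\ge2$. Therefore

$$\varepsilon(\hat\mu)\le\varepsilon(\mu)+1/n, \tag{A.1}$$

and Lemma 2 applies to the pair $\mu,\hat\mu$.

Let $a>u_*$ and $0<h<H(a)$. Let $K(s)=\int e^{i\xi s}\,m(d\xi)$, where $m$ is a complex measure on $[-\lambda h,\lambda h]$. We claim that, on $\mathcal E$,

$$\sup_{t\ge\lambda a}\big|(Kw)*(S_{\hat\mu}-S_\mu)(t)\big|\le C\,|m|\,\varepsilon_n n^{-c}. \tag{A.2}$$

By Lemma 1, $W\ge W(a+ih)>0$ on $[a,\infty)\times[-h,h]$. Integrating Lemma 2 over $\xi$ proves (A.2) with $\varepsilon_nQ$ in place of $S_{\hat\mu}-S_\mu$. These two functions differ only on $(-\infty,0)$, and by at most $2\varepsilon_n$. That difference contributes at most $C|m|\varepsilon_nn^{-a^2}$.

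### A.4. Hiding signals outside the visible region

For a finite complex measure or an integrable function $\sigma$, define

$$\|\sigma\|_*=\sup_{t\ge0}\,(1+t)^2\,n^{p(t/\lambda)}\,|\phi*\sigma(t)| .$$

Since $n^{p(t/\lambda)}\le n^{-\kappa}e^{t^2/4}$, we have

$$\|\sigma\|_*\le Cn^{-\kappa}|\sigma|\qquad\text{if }\sigma\text{ is carried by }(-\infty,0]. \tag{A.3}$$

Our building blocks are the wave packets $e_{t_0,\xi}(t)=w(t-t_0)\,e^{-i\xi(t-t_0)}$. A Gaussian integral gives

$$\phi*e_{t_0,\xi}(z)=2^{-1/2}\exp\{-(z-t_0)^2/4-i\xi(z-t_0)/2-\xi^2/4\}. \tag{A.4}$$

In particular, for $t_0=O(\lambda)$,

$$\|e_{t_0,\xi}\|_*\le C\lambda^2n^{1/4}e^{-\xi^2/4}. \tag{A.5}$$

So packets with $|\xi|\ge2\lambda$ are negligible. The next lemma shows that a packet lying strictly outside the visible region becomes negligible after a very small correction.

**Lemma 3.** *Let $\mathcal K$ be a compact subset of the interior of $\{W=0\}$, and let $N\ge0$ be an integer. There is $c>0$ such that, for all large $n$ and all $\eta_0=(t_0+i\xi)/\lambda\in\mathcal K$, some function $\psi\in C^N(\mathbb R)$ satisfies*

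$$\|e_{t_0,\xi}+\psi\|_*\le n^{-c},\qquad |\psi^{(j)}(t)|\le n^{-c}(1+|t|)^{-2}\quad(0\le j\le N,\ t\in\mathbb R).$$

*Proof.* All constants below are uniform in $\eta_0\in\mathcal K$. Integrals over $\mathbb C$ are with respect to area.

*The weight.* Choose $R>0$ so that $W=0$ on the closed $R$-neighbourhood of $\mathcal K$. Real points of this neighbourhood have $|x|\le u_*$, so $p(x)\le p(u_*)<0$ there, by Theorem 1. Fix $0<\delta<\min\{R^2/8,\,-p(u_*)\}$. Define

$$V(\eta)=\begin{cases}\min\{\delta,\ \tfrac12(|\eta-\eta_0|-R/2)_+^2\},&|\eta-\eta_0|<R,\\ W(\eta)+\delta,&\text{otherwise.}\end{cases}$$

By the gluing rule, $\Delta V\le2$. Also, $V$ is nonnegative and uniformly continuous, $V\ge p+\delta$ on $\mathbb R$, and $V=0$ on the disc $O=\{|\eta-\eta_0|<R/2\}$.

Let $\ell(\eta)$ be the average of $\log|\eta-\zeta|$ over $\zeta\in O$. Then $e^{\ell}\asymp1+|\eta|$ and $\Delta\ell=8R^{-2}1_O$. Put $m=N+6$ and

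$$\Psi=2L(y^2-V)-2m\ell .$$

Since $\Delta(y^2-V)\ge2\cdot1_O$, the function $\Psi$ is subharmonic for large $n$.

*An entire function.* Let $g_0(\eta)=\phi*e_{t_0,\xi}(\lambda\eta)$. By (A.4),

$$|g_0(\eta)|^2=\tfrac12\,n^{2y^2-|\eta-\eta_0|^2}.$$

Let $\chi$ be a smooth cutoff, supported in $O$ and equal to 1 for $|\eta-\eta_0|\le R/4$. Then $\int|g_0\,\bar\partial\chi|^2e^{-\Psi}\le Cn^{-R^2/16}$.

Theorem 4.4.2 of Hörmander (1990) states that, for any subharmonic $\Psi$ and any $f$ with $\int|f|^2e^{-\Psi}<\infty$, the equation $\bar\partial v=f$ has a solution with

$$\int|v|^2e^{-\Psi}(1+|\eta|^2)^{-2}\le\int|f|^2e^{-\Psi}.$$

Apply it to $f=g_0\,\bar\partial\chi$. The functions

$$g=\chi g_0-v,\qquad g_1=g-g_0=-(1-\chi)g_0-v$$

are entire. Using $V=0$ on $O$ and $V\ge0$ everywhere, we obtain

$$\int|g|^2\,n^{-2(y^2-V)}(1+|\eta|)^{2m-4}\le C,\qquad \int|g_1|^2\,n^{-2y^2}(1+|\eta|)^{2m-4}\le Cn^{-R^2/16}. \tag{A.6}$$

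*Pointwise bounds.* On a disc of small fixed radius about a real point $x$, we have $y^2-V\le-p(x)-\delta/2$. The sub-mean inequality for $|g|^2$ and (A.6) give

$$|g(x)|\le Cn^{-p(x)-\delta/2}(1+|x|)^{2-m}. \tag{A.7}$$

For $g_1$, use discs of radius $1/\{L(1+|y|)\}$, on which $n^{y^2}$ varies by a bounded factor. Write $G(z)=g_1(z/\lambda)$, and absorb powers of $L$ into $n^{-c}$. The result is

$$|G(z)|\le n^{-c}e^{(\mathrm{Im}\,z)^2/2}(1+|z|)^{3-m}.$$

Cauchy's estimate on discs of radius $1/(1+|\mathrm{Im}\,z|)$ gives the same bound for $G^{(j)}$, with an extra factor $C(1+|z|)^j$.

*Inversion.* Put

$$\psi(t)=\int G(t+is)\,\phi(s)\,ds .$$

The preceding bounds give the stated estimates on $\psi^{(j)}$, after decreasing $c$. Write $\hat G(\omega)=\int G(t)e^{i\omega t}dt$. By a shift of contour, $G(\cdot+is)$ has transform $e^{\omega s}\hat G(\omega)$. Fubini's theorem gives $\hat\psi(\omega)=e^{\omega^2/2}\hat G(\omega)$, that is, $\phi*\psi=G$. Hence $\phi*(e_{t_0,\xi}+\psi)(t)=g(t/\lambda)$, and (A.7) completes the proof. ∎

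**Lemma 4.** *Let $0<c\le\kappa$. Let $\nu_0,\nu_1$ be nonnegative measures on $(0,\infty)$, depending on $n$, of mass at most 2. Suppose that $\|\nu_1-\nu_0\|_*=O(n^{-c})$ and that*

$$\nu_0\ \ge\ b_c:=n^{-c}(1+t)^{-2}\,1\{t>\lambda\sqrt\beta\}\,dt .$$

*Then $|P_{\mu[\nu_1]}^{\otimes n}-P_{\mu[\nu_0]}^{\otimes n}|\to0$.*

*Proof.* Let $\sigma=(\mu[\nu_1]-\mu[\nu_0])/\varepsilon_n$. By (A.3), applied to the atom at zero, $\|\sigma\|_*=O(n^{-c})$. For $t<0$ we have $|\phi*\sigma(t)|\le C\phi(t)$.

The density $q$ of $P_{\mu[\nu_0]}$ is at least $\phi/2$ for large $n$. Use this bound for $0\le t\le\lambda\sqrt\beta$, and use $\nu_0\ge b_c$ for larger $t$. For all $t\ge0$ we get

$$C\,q(t)\ge n^{-c}(1+t)^{-2}\max(e^{-t^2/2},\varepsilon_n)=n^{-c}(1+t)^{-2}\,n\varepsilon_n^2\,n^{-2p(t/\lambda)} .$$

The chi-squared divergence for one observation therefore satisfies

$$n\chi^2=n\varepsilon_n^2\int\frac{(\phi*\sigma)^2}{q}\le Cn\varepsilon_n^2+Cn^{c}\|\sigma\|_*^2\int_0^\infty(1+t)^{-2}dt\to0 .$$

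The divergence for the whole sample is $(1+\chi^2)^n-1$, which tends to zero. ∎

We use Lemma 4 with Le Cam's two-point bound: if the sample distributions under two parameters merge in total variation, the minimax risk is at least $1/2-o(1)$ times the distance between the two targets.

We also need the Poisson summation formula

$$\frac{\omega}{2\pi}\sum_{j\in\mathbb Z}e_{t_0,\,\xi+j\omega}=\sum_{l\in\mathbb Z}e^{-2\pi il\xi/\omega}\,w(2\pi l/\omega)\,\delta_{t_0+2\pi l/\omega}\qquad(\omega>0). \tag{A.8}$$

It is used only after convolution with $\phi$, when both series converge absolutely.

### A.5. Proof of Theorem 2

Let $t_0\in[0,\lambda u]$, and take $\xi=0$ and $\omega=1/\lambda$ in (A.8). The right side is $\delta_{t_0}$ plus a measure of mass $O(n^{-1})$.

On the left side, the terms with $|j\omega|>2\lambda$ have total seminorm $O(n^{-1})$, by (A.5). There are $O(\lambda^2)$ other terms. Lemma 3 applies to each of them with $\mathcal K=[0,u]\times[-2,2]$, since $W=0$ on the strip $|x|<u_*$. Sum the corrections and take real parts. For some $c_1\in(0,\kappa]$ and all large $n$, we obtain signed measures $\sigma_{t_0}$ with

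$$|\sigma_{t_0}|\le n^{-c_1},\qquad \|\delta_{t_0}-\sigma_{t_0}\|_*\le n^{-c_1}\qquad(0\le t_0\le\lambda u).$$

The map $t_0\mapsto\delta_{t_0}$ is continuous for $\|\cdot\|_*$. So a signed measure $\nu$ on $(0,\lambda u]$ can be approximated in this seminorm by finitely supported measures of no larger total variation. It follows that there is a signed measure $\sigma$ with

$$|\sigma|\le n^{-c_1}|\nu|,\qquad \|\nu-\sigma\|_*\le2n^{-c_1}|\nu| .$$

Discard the part of $\sigma$ on $(-\infty,0]$, using (A.3). Retain the part on $(\lambda u,\infty)$, and repeat the construction on the part in $(0,\lambda u]$. Each repetition reduces the total variation by a factor $n^{-c_1}$, so the retained parts and the errors are bounded by geometric series.

Starting from $\nu=\nu_n-\nu_n'$, we obtain a signed measure $\tau$ on $(\lambda u,\infty)$ with

$$|\tau|+\|\nu_n-\nu_n'-\tau\|_*=O(n^{-c_1}).$$

Let $\tau^\pm$ be the positive and negative parts of $\tau$. Put $\tau_n=\tau^-+b_{c_1}$ and $\tau_n'=\tau^++b_{c_1}$. Both are carried by $(\lambda u,\infty)$, because $u<u_0<\sqrt\beta$. Lemma 4 proves the theorem with $c=c_1/2$. ∎

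### A.6. Proof of Theorem 3

*Upper bound.* For a kernel $k$ with integral 1, let

$$J(k)=\int\Big|\int_{-\infty}^tk-1\{t>0\}\Big|\,dt .$$

By Fubini's theorem, $\|k*S_\mu-S_\mu\|_{L^1(\mathbb R)}\le\varepsilon(\mu)J(k)$.

A classical result on approximation of the sign function (see Vaaler, 1985) provides a real entire function $G$ of exponential type 1 with $\|G-1_{(0,\infty)}\|_{L^1}=\pi/2$. We first turn it into a convenient kernel.

Let $k_0$ be a real Schwartz function with integral 1 and spectrum in $[-1,1]$. Put $G_1(t)=G(t)-\int_{-\infty}^tk_0$. Then $G_1$ is integrable, with spectrum in $[-1,1]$. Let $\theta$ be a real Schwartz function with $\theta(0)=1$ and spectrum in $[-1,1]$. The function $G_1(t)\theta(\delta t)$ is Schwartz, has spectrum in $[-1-\delta,1+\delta]$, and tends to $G_1$ in $L^1$ as $\delta\to0$. Add its derivative to $k_0$ and rescale. For any $\gamma>0$, this gives a real Schwartz kernel $k$ with integral 1, spectrum in $[-1,1]$ and $J(k)\le\pi/2+\gamma$.

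Fix $0<h<H(a)$ and let $T=\lambda h$. Let $K$ be the multiple of $Tk(T\cdot)$ for which $\int Kw=1$. Then $\int|s|\,|K(s)w(s)-Tk(Ts)|\,ds=O(T^{-3})$, and so

$$J(Kw)\le(\pi/2+\gamma)/T+O(T^{-3}).$$

The function $K$ has the form required in (A.2), with $|m|=O(T)$. On $\mathcal E$, the estimator $\hat S=(Kw)*S_{\hat\mu}$ therefore satisfies

$$\int_{\lambda a}^{\lambda b}|\hat S-S_\mu|\le\varepsilon_nJ(Kw)+C\lambda^2\varepsilon_nn^{-c}.$$

Replacing $\hat S$ by $S_{\hat\mu}$ adds at most $(\varepsilon_n+1/n)J(Kw)$, by (A.1). Let $n\to\infty$, and then $\gamma\downarrow0$ and $h\uparrow H(a)$. This proves both upper bounds.

*Lower bound.* Fix $a'\in(a,b)$, $h>H(a')$ and $\gamma\in(0,1)$. Put $t_0=\lambda a'$ and $T=\lambda h$. By (A.8),

$$\sigma_0:=\frac\pi T\sum_l(-1)^lw(\pi l/T)\,\delta_{t_0+\pi l/T}=\sum_je_{t_0,(2j+1)T}.$$

Because $H$ is continuous, all the points $a'+i(2j+1)h$ lie in the interior of $\{W=0\}$. Apply Lemma 3 to the boundedly many terms with $|2j+1|h\le2$, and (A.5) to the others. This gives a real function $\psi$ with

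$$\|\psi\|_{L^1}+\|\sigma_0+\psi\|_*=O(n^{-c}),$$

where we may take $c\le\kappa$.

Let $\sigma$ be the restriction of $(1-\gamma)(2/\pi)^{1/2}(\sigma_0+\psi)$ to $(0,\infty)$. By convergence of Riemann sums, the masses of $\sigma^+$ and $\sigma^-$ both tend to $1-\gamma$. Hence the distributions $\mu_\pm=\mu[\sigma^\pm+b_c]$ belong to $\mathcal P_n$ for large $n$. By (A.3) and Lemma 4, their sample distributions merge in total variation.

The function $t\mapsto\sigma_0((t,\infty))$ is constant on intervals of length $\pi/T$. Its absolute values on the two sides of an atom add up to at least the absolute mass of that atom. All but $o(1)$ of the total variation of $\sigma_0$ lies in $(\lambda a+1,\lambda b-1)$, and $|\sigma_0|\to\sqrt{2\pi}$. The contribution of $\psi$ to the integral below is $O(\lambda n^{-c})$. Therefore

$$\frac1{\varepsilon_n}\int_{\lambda a}^{\lambda b}|S_{\mu_+}-S_{\mu_-}|\ge\{1-\gamma-o(1)\}\,\frac\pi T .$$

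Apply the two-point bound. Then let $\gamma\downarrow0$, $h\downarrow H(a')$ and $a'\downarrow a$. ∎

### A.7. Proof of Theorem 4

*Part (a).* Let $u_*<a<u$ and $\mu\in\mathcal P_n(u)$. Then

$$\phi*S_\mu(\lambda a)\ge\varepsilon(\mu)\{1-n^{-(u-a)^2}\},\qquad \phi*S_{\hat\mu}(\lambda a)\le\varepsilon(\hat\mu).$$

By (A.2) with constant $K$, we have $\varepsilon(\hat\mu)\ge\varepsilon(\mu)-C\varepsilon_nn^{-c}$ on $\mathcal E$. Together with (A.1), this proves the first claim.

For $u<u_*$, apply Theorem 2 with $\nu_n=(1-n^{-c})\delta_{\lambda u}$ and $\nu_n'=0$. Both resulting distributions lie in $\mathcal P_n(u)$, and their values of $\varepsilon(\mu)$ differ by $\{1-o(1)\}\varepsilon_n$. The two-point bound gives the lower limit $1/2$. The constant estimator $\varepsilon_n/2$ gives the upper limit.

*Part (b), upper bound.* Let $u>u_*$ and $T=\lambda H(u)/2$. Let $k$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals 1 near the origin. Put $K=Tk(T\cdot)$ and

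$$\hat f=\varepsilon_n^{-1}\int_{(0,\infty)}(Kw)(\lambda u-s)\,\hat\mu(ds)=-\varepsilon_n^{-1}(Kw)'*S_{\hat\mu}(\lambda u).$$

We have $(Kw)'=(K'-sK)w$, and $K'-sK$ has the form required in (A.2), with $|m|=O(T^2)$. So, on $\mathcal E$,

$$\hat f=\int K(s)\,w(s)f(\lambda u-s)\,ds+O(T^2n^{-c}),$$

where $f$ is extended by zero. The function $s\mapsto w(s)f(\lambda u-s)$ is bounded on $\mathbb R$, and has bounded Hölder norm of order $\alpha$ on $[-1,1]$. All moments of $k$ of positive order vanish. By Taylor's theorem, the integral is $f(\lambda u)+O(T^{-\alpha})$.

*Part (b), lower bounds.* Let $t_0=\lambda u$. For a small fixed $\gamma>0$, put $f_0(t)=\gamma\{1+(t-t_0)^2\}^{-1}$ on $(0,\infty)$. For every $c>0$ and all large $n$, we have $f_0(t)\ge n^{-c}(1+t)^{-2}$. Define on $(0,\infty)$

$$f_1=\begin{cases}f_0+\gamma\lambda^{-\alpha}\,\mathrm{Re}\,e_{t_0,2\lambda},&u>u_*,\\ f_0+\gamma\,(e_{t_0,0}+\mathrm{Re}\,\psi),&u<u_*,\end{cases}$$

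where $\psi$ comes from Lemma 3 with $\mathcal K=\{u\}$ and $N>\alpha$.

If $\gamma$ is small enough, both $f_0$ and $f_1$ belong to $\mathcal F$ for large $n$. By (A.3), together with (A.5) or Lemma 3, $\|f_1-f_0\|_*=O(n^{-c})$ for some $c\in(0,\kappa]$. So Lemma 4 applies. The difference $f_1(t_0)-f_0(t_0)$ is $\gamma\lambda^{-\alpha}$ in the first case and $\gamma+o(1)$ in the second. The two-point bound completes the proof. ∎

## References

- AMEUR, Y., HEDENMALM, H. AND MAKAROV, N. (2010). Berezin transform in polynomial Bergman spaces. *Communications on Pure and Applied Mathematics* **63**, 1533–1584.
- BARGMANN, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics* **14**, 187–214.
- BERMAN, R. J. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana University Mathematics Journal* **58**, 1921–1946.
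- BOUCHERON, S., BOUSQUET, O. AND LUGOSI, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9**, 323–375.
- BRENNAN, J., VINAYAK, R. K. AND JAMIESON, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.
- BURCH, C. L., GUYADER, S., SAMAROV, D. AND SHEN, H. (2007). Experimental estimate of the abundance and effects of nearly neutral mutations in the RNA virus $\phi6$. *Genetics* **176**, 467–476.
- CAI, T. T., JIN, J. AND LOW, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *The Annals of Statistics* **35**, 2421–2449.
- CARPENTIER, A. AND VERZELEN, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *The Annals of Statistics* **47**, 93–126.
- CARROLL, R. J. AND HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* **83**, 1184–1186.
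- DEDECKER, J. AND MICHEL, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis* **122**, 278–291.
- DONOHO, D. L. (1988). One-sided inference about functionals of a density. *The Annals of Statistics* **16**, 1390–1420.
- DONOHO, D. L. AND JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics* **32**, 962–994.
- FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics* **19**, 1257–1272.
- GUGUSHVILI, S., VAN ES, B. AND SPREIJ, P. (2011). Deconvolution for an atomic distribution: rates of convergence. *Journal of Nonparametric Statistics* **23**, 1003–1029.
- HÖRMANDER, L. (1990). *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition.
- INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* **6**, 47–69.
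- LEE, M., HALL, P., SHEN, H., MARRON, J. S., TOLLE, J. AND BURCH, C. (2013). Deconvolution estimation of mixture distributions with boundaries. *Electronic Journal of Statistics* **7**, 323–341.
- LEE, M., SHEN, H., BURCH, C. AND MARRON, J. S. (2010). Direct deconvolution density estimation of a mixture distribution motivated by mutation effects distribution. *Journal of Nonparametric Statistics* **22**, 1–22.
- MEINSHAUSEN, N. AND RICE, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *The Annals of Statistics* **34**, 373–393.
- POLYANSKIY, Y. AND WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- VAALER, J. D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society* **12**, 183–216.
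- VAN ES, B., GUGUSHVILI, S. AND SPREIJ, P. (2008). Deconvolution for an atomic distribution. *Electronic Journal of Statistics* **2**, 265–297.
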